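# Sharp randomized lower bounds in linear dimension for indefinite systems and the Moore-Penrose pseudoinverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many exact matrix-vector products a randomized method needs, in the worst case, to solve a symmetric indefinite and possibly singular system of order $n$. For condition number $\kappa\to\infty$ and relative residual $\varepsilon\to0$, the number is $(1+o(1))\kappa\ln(1/\varepsilon)$ whenever this quantity is $o(n)$. Krylov subspace methods attain it. This closes the factor four left by Dereziński, Epperly and Meyer, and replaces their requirement $n\gtrsim\kappa^6$ by one of optimal order.

If the nonzero eigenvalues lie in a fixed finite union $E$ of intervals, the optimal convergence exponent for the Moore-Penrose solution is the Green function of $E$ at the origin. The lower bound comes arbitrarily close to this exponent in dimension linear in the number of products, with a constant depending on $E$ and on the tolerance. We also prove a mean square lower bound for polynomial filters on an interval, in dimension nearly linear in their degree.

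**Keywords:** Krylov subspace methods, indefinite systems, Moore-Penrose pseudoinverse, randomized algorithms, lower bounds.

**AMS subject classification:** 65F10, 65F20, 68Q17, 90C60

## 1 Introduction

Our subject is the linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric, may be indefinite or singular, and is available only through products with vectors. Newton and Gauss-Newton methods lead to such systems. Fasano [Fas04] showed that the planar Conjugate Gradient algorithm FLR generates the Lanczos vectors in this setting, and used its directions to approximate the pseudoinverse $A^+$. He motivated this work by the difficulty of choosing among iterative solvers. We ask whether any choice can do better than a combination of Lanczos vectors.

For deterministic methods, the optimality of Krylov information is classical [Cho87, Nem92]. Those proofs build the matrix while the method runs, and do not cover random choices.

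For randomized methods, Braverman et al. [BHSW20] treated definite systems up to logarithmic factors. Chewi et al. [CDLLN24] simulated $q$ adaptive products by a block Krylov method, provided that $n>q^2$. From this simulation, Dereziński, Epperly and Meyer [DEM26] obtained the lower bound $(\frac14-o(1))\kappa\ln(1/\varepsilon)$, against the upper bound $(1+o(1))\kappa\ln(1/\varepsilon)$. Their proof needs $n\gtrsim\kappa^6$, and they ask what happens in smaller dimension. Shamir [Sha26] gave a simple proof of the order $\kappa\ln(1/\varepsilon)$. Chen et al. [CEMMU26] proved lower bounds for general spectral sets, up to a constant factor. For $\kappa$ of order $n$ and a constant residual, Wu and Fang [WF26, Theorem 6.5] obtained the order $n/(\ln^2n\,\ln\ln n)$.

We obtain the exact leading term and the optimal order of the dimension together. We also allow $s$ simultaneous products in each round.

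- For eigenvalues in $[-\kappa,-1]\cup\{0\}\cup[1,\kappa]$, the optimal number of rounds is $(1+o(1))\kappa\ln(1/\varepsilon)$, as $\kappa\to\infty$ and $\varepsilon\to0$ with $\kappa\ln(1/\varepsilon)=o(n/s)$. In the semidefinite case, $\sqrt\kappa/2$ replaces $\kappa$. Theorem 4.2 gives nonasymptotic bounds.
- For a fixed finite union $E$ of intervals not containing $0$, computing $A^+b$ takes $(1+o(1))\ln(1/\varepsilon)/g_E$ rounds, as $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(n/s)$. Here $g_E$ is the Green function of $E$ at the origin (Theorem 4.3).
- For polynomials $f$ of degree $L$ and $n$ of order $\eta^{-2}L\ln(2L/\eta)$, there is a random matrix on which $q\le L$ products approximate $f(A)b$ no better than the Chebyshev series cut at degree $(1+3\eta)q$. This holds in mean square and up to an absolute constant (Theorem 5.1).

Some restriction on the dimension is necessary, because $\lceil n/s\rceil$ rounds reveal the whole matrix.

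The proofs do not simulate a block Krylov method. We build $A$ from one random unitary matrix. Every answer then contains a uniformly distributed phase, on which a certificate for the residual depends holomorphically. Jensen's formula controls the logarithm of this certificate, even after a small fixed fraction of the space has been explored.

Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, $N(T)$ is the null space of $T$, and $T^*$ is its adjoint. We identify $\mathbb C^d$ with $\mathbb R^{2d}$, so that a Hermitian matrix becomes a real symmetric matrix with the same set of eigenvalues. All arithmetic is exact.

Section 2 contains the model and four lemmas. Section 3 treats a shifted unitary system. Sections 4 and 4.1 transfer the result to (1) and to $A^+b$. Section 5 concerns filters, and Section 6 lists what remains open.

**Table 1:** A general method with $q$ rounds of $s$ products.

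| | |
|---|---|
| Step 0. | Receive $b$. Draw a random seed, independent of $A$. |
| Step $j=1,\dots,q$. | Choose $s$ vectors as Borel functions of all the information received so far. Receive their products with $A$. |
| Output. | Return $x$, any Borel function of the same information. |

## 2 Some general results

Let $E\subset\mathbb R\setminus\{0\}$ be compact. We consider the two requirements

$$\|A(x-A^+b)\|\le\varepsilon\|AA^+b\|, \tag{2}$$

$$\|x-A^+b\|\le\varepsilon\|A^+b\|. \tag{3}$$

For a consistent system, (2) is the usual test on the relative residual.

Let $Q=Q(E,n,s,\varepsilon)$ be the least $q$ for which some method in Table 1 satisfies (2) with probability at least $1/2$, for every $b$ and every symmetric $A$ of order $n$ with nonzero eigenvalues in $E$. Define $Q^+$ in the same way from (3). Our lower bounds use a random matrix whose law does not depend on the method, so in their proofs we may fix the seed.

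Suppose that a unitary matrix $U$ of order $m$ is known on a subspace of dimension $t$. Let $T$ equal $U$ on this subspace and vanish on its orthogonal complement. Set

$$\mathcal X=N(T),\qquad \mathcal Y=N(T^*),\qquad P=I-T^*T,\qquad P_*=I-TT^*.$$

Thus $P$ and $P_*$ are the orthogonal projectors onto $\mathcal X$ and $\mathcal Y$. We call $U$ a *uniform completion* of $T$ if $U=T+\tilde U$, where $\tilde U$ is a Haar distributed isometry of $\mathcal X$ onto $\mathcal Y$, extended by zero.

The first lemma is a standard conditioning argument; see [DEM26, Theorem 3.1] for a one-sided version.

**Lemma 2.1** *Let $U$ be a uniform completion of a fixed partial isometry. After a fixed number of adaptive products with $U$ and $U^*$, let $T$ be the part of $U$ which is known. Conditionally on the answers, $U$ is a uniform completion of $T$, and the mean of $U^j$ is $T^j$ for every $j\ge0$.*

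*Proof.* Products with $U$ reveal $\tilde U$ on a subspace $\mathcal V\subset\mathcal X$ determined by the past. The law of $\tilde U$ is invariant under right multiplication by unitary maps of $\mathcal X\ominus\mathcal V$, which do not change the answers. Hence the remaining isometry is Haar distributed. For products with $U^*$, argue with $\tilde U^*$.

Finally, $z\tilde U$ has the law of $\tilde U$ when $|z|=1$, and the mean of $(T+z\tilde U)^j$ over the unit circle is $T^j$. $\Box$

For a contraction $M$ defined on a space $\mathcal Y$, write $\operatorname{def}M=\dim\mathcal Y-\|M\|_F^2$. For $|w|<1$ put

$$G(w)=(I-wT)^{-1},\qquad \tau(w)=\|TG(w)P_*\|_F^2 .$$

The map $PG(w)|_{\mathcal Y}$ is essentially the characteristic function of a partial isometry, and its contractivity is classical [SNF70].

**Lemma 2.2** *For $|w|<1$ the following hold.*

1. *$\sqrt{1-|w|^2}\,\|PG(w)u\|\le\|u\|$ for every $u$.*
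2. *$PG(w)|_{\mathcal Y}$ is a contraction with defect $(1-|w|^2)\tau(w)$, and it is the identity on $\mathcal X\cap\mathcal Y$.*
3. *$|w|^2\tau(w)\le t+2\operatorname{Re}(\operatorname{tr}G(w)-m)$.*

*Proof.* Let $y=G(w)u$. Then $y=u+wTy$ and $\|y\|^2=\|Py\|^2+\|Ty\|^2$. By the Cauchy-Schwarz inequality,

$$\|u\|\ge\|y\|-|w|\|Ty\|\ge\sqrt{1-|w|^2}\,\|Py\|,$$

which is 1.

If $u\in\mathcal Y$, then $u\perp Ty$, so that

$$\|y\|^2=\|u\|^2+|w|^2\|Ty\|^2,\qquad \|Py\|^2=\|u\|^2-(1-|w|^2)\|Ty\|^2 .$$

If also $u\in\mathcal X$, then $y=u$. Summing over an orthonormal basis of $\mathcal Y$ gives 2, and also $\|GP_*\|_F^2=m-t+|w|^2\tau$. Now 3 follows by taking traces in

$$G+G^*-I=G(I-|w|^2TT^*)G^*\succeq GP_*G^*. \qquad\Box$$

**Lemma 2.3** *Let $h$ be holomorphic near the closed unit disc, with values in a finite dimensional Hilbert space. Let $c$ be the component of $h'(0)$ orthogonal to $h(0)$. Then*

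$$\frac1{2\pi}\int_0^{2\pi}\ln\|h(e^{i\theta})\|^2d\theta\ \ge\ \ln\left(\|h(0)\|^2+\|c\|^2\right).$$

*Proof.* Put $\alpha=\|h(0)\|^2$ and $\beta=\|c\|^2$, and suppose that both are positive. The functions $h_1=h(0)^*h/\alpha$ and $h_2=c^*h/(\beta z)$ are holomorphic and equal $1$ at the origin. On the unit circle,

$$\|h\|^2\ge\alpha|h_1|^2+\beta|h_2|^2\ge(\alpha+\beta)\,|h_1|^{2\alpha/(\alpha+\beta)}|h_2|^{2\beta/(\alpha+\beta)} .$$

By Jensen's formula, $\ln|h_1|$ and $\ln|h_2|$ have nonnegative means. If $\alpha$ or $\beta$ vanishes, omit the corresponding function. $\Box$

**Lemma 2.4** *Let $u$ be uniform on the unit sphere of a complex space $\mathcal Y$. Let $M$ be a contraction on $\mathcal Y$ which is isometric on a subspace of dimension $d\ge2$. Then $\operatorname{def}M\le\dim\mathcal Y-d$ and*

$$\mathbb E\ln\|Mu\|^2\ge-\frac{\operatorname{def}M}{d-1}.$$

*Proof.* Let $\Pi$ project onto the given subspace, and put $K=I-M^*M$. Then $0\preceq K\preceq I-\Pi$ and $\operatorname{tr}K=\operatorname{def}M$, which gives the first claim.

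Write $u=\gamma/\|\gamma\|$, with $\gamma$ a standard complex Gaussian vector. From $-\ln X\le(1-X)/X$ we get

$$-\ln\|Mu\|^2\le\frac{\gamma^*K\gamma}{\|\Pi\gamma\|^2}.$$

The numerator and denominator are independent, and $\mathbb E\|\Pi\gamma\|^{-2}=1/(d-1)$. $\Box$

## 3 Issues on a shifted unitary system

Fix $g>0$ and put $r=e^{-g}$. Let $e_1,e_2$ be the first two coordinate vectors of $\mathbb C^m$, and let $U$ be a uniform completion of

$$T_0=\left(re_1+\sqrt{1-r^2}\,e_2\right)e_1^*. \tag{4}$$

We study the system $(I-rU)y=e_1$. The vector $Ue_1$ is known in advance. Hence $k$ products suffice to form $y=\sum_{j=0}^kr^jU^je_1$ and its residual, whose norm is $r^{k+1}$. We show that little more can be achieved.

**Theorem 3.1** *Consider a method with $k\ge1$ rounds, each consisting of at most $\sigma\ge1$ simultaneous products with $U$ and at most $\sigma$ with $U^*$. Let $\rho$ be the minimum of $\|e_1-(I-rU)y\|$ over the subspace on which $U$ is finally known. If $m\ge16k\sigma$, then for every $\lambda>0$*

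$$\mathbb P\left(\rho\le r^{k+1}e^{-\lambda}\right)\le\frac{12k\sigma(1+kg)}{m\lambda}. \tag{5}$$

*Proof.* In round $j$, let the method also submit $U^je_1$ to $U$. This can only decrease $\rho$, and it ensures that

$$\rho\le r^{k+1}. \tag{6}$$

The rank $t$ of $T$ never exceeds $1+k(2\sigma+1)\le4k\sigma$. At the start of a round it is at most $4k\sigma-3$.

We follow the vector

$$\varphi=PG(r)e_1 .$$

If $y\in\mathcal X^\perp$, then $Uy=Ty$, so $PG(r)(I-rU)y=Py=0$. Part 1 of Lemma 2.2 therefore gives, at the end of the run,

$$\rho\ge\sqrt{1-r^2}\,\|\varphi\|. \tag{7}$$

For $T=T_0$ we have $\varphi=re_2/\sqrt{1-r^2}$, so the right side of (7) is initially equal to $r$.

In each round we first reveal all the products with $U$, and then the products with $U^*$ one at a time. A subscript $+$ denotes the value after an update.

*Products with $U$.* These reveal the restriction $W$ of $\tilde U$ to a subspace $\mathcal V\subset\mathcal X$ of dimension at most $\sigma+1$. Extend $W$ by zero. Then $T_+=T+W$ and $P_+=P-P_{\mathcal V}$, where $P_{\mathcal V}$ projects onto $\mathcal V$. Define

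$$h(z)=P_+(I-rT-rzW)^{-1}e_1 .$$

Since $T+zW$ is a contraction for $|z|\le1$, the function $h$ is holomorphic near the closed disc. Moreover,

$$h(1)=\varphi_+,\qquad h(0)=P_+\varphi,\qquad h'(0)=rP_+G(r)W\varphi=r\|P_{\mathcal V}\varphi\|\,P_+G(r)u,$$

where $u$ is uniform on the unit sphere of $\mathcal Y$.

Let $\hat P$ project onto the part of $\mathcal X_+$ orthogonal to $h(0)$, and put $M=\hat PG(r)|_{\mathcal Y}$. The contraction $M$ does not depend on $W$. The law of $W$ is invariant under multiplication by a phase, so Lemma 2.3 gives, conditionally on the past,

$$\begin{aligned}\mathbb E\ln\|\varphi_+\|^2&\ge\mathbb E\ln\left(\|P_+\varphi\|^2+r^2\|P_{\mathcal V}\varphi\|^2\|Mu\|^2\right)\\&\ge\ln\|\varphi\|^2-2g+\mathbb E\ln\|Mu\|^2 .\end{aligned}$$

Put $\Delta=(1-r^2)\tau(r)$. The map $M$ is obtained from $PG(r)|_{\mathcal Y}$ by removing at most $\sigma+2$ output directions, so $\operatorname{def}M\le\Delta+\sigma+2$. It is the identity on the intersection of $\mathcal Y$ with the range of $\hat P$. This subspace has dimension at least $m-t-t_+-1\ge m/2+1$. By Lemma 2.4,

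$$\mathbb E\ln\|\varphi_+\|^2\ge\ln\|\varphi\|^2-2g-\frac2m(\Delta+\sigma+2). \tag{8}$$

*A product with $U^*$.* Unless its answer is already known, it reveals $v=\tilde U^*u$ for a unit vector $u\in\mathcal Y$ determined by the past. The vector $v$ is uniform on the unit sphere of $\mathcal X$, and $T_+=T+uv^*$.

Condition on the line spanned by $v$, and average over the phase. Lemma 2.3 bounds the mean of $\ln\|\varphi_+\|^2$ from below by $\ln(\|\varphi\|^2-|v^*\varphi|^2)$. Now apply Lemma 2.4 to the projector of $\mathcal X$ onto $\mathcal X\ominus\varphi$. We obtain

$$\mathbb E\ln\|\varphi_+\|^2\ge\ln\|\varphi\|^2-\frac2m. \tag{9}$$

*The mean of $\Delta$.* By Lemma 2.1, $G(r)$ is the conditional mean of $(I-rU)^{-1}$. Thus at every stage, whatever the method does,

$$\mathbb E\operatorname{tr}G(r)=\operatorname{tr}(I-rT_0)^{-1}=m+\frac{r^2}{1-r^2}.$$

Part 3 of Lemma 2.2 yields $\mathbb E\Delta\le4k\sigma(e^{2g}-1)+2$. Also $\Delta\le t\le4k\sigma$, because $\mathcal X\cap\mathcal Y$ has codimension at most $t$ in $\mathcal Y$. Since $\min\{1,e^{2g}-1\}\le3g$,

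$$\mathbb E\Delta\le12k\sigma g+2. \tag{10}$$

*Conclusion.* The logarithms above are bounded from above, and (8) and (9) show inductively that they are integrable. By (8)–(10), one round decreases $\mathbb E\ln\|\varphi\|$ by at most

$$g+\frac{12k\sigma g+2\sigma+4}{m}\le g+\frac{12\sigma(1+kg)}m .$$

Together with (7), this gives

$$\mathbb E\ln\frac{r^{k+1}}\rho\le\frac{12k\sigma(1+kg)}m .$$

The random variable on the left is nonnegative by (6). Markov's inequality proves (5). $\Box$

**Remark 3.1** The deterministic estimate $\Delta\le t$ would lose a factor $\exp(O(k^2\sigma/m))$, which is bounded only in quadratic dimension. Estimate (10) replaces one factor $k$ by $1+kg$. In terms of the spectrum, a method cannot concentrate its knowledge near the point $1$, because the conditional density of eigenvalues is a martingale.

## 4 Issues on symmetric indefinite systems

A *symbol of order $p$ for $E$* is a $p\times p$ matrix function

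$$\mathcal A(w)=C+wB+w^{-1}B^*,\qquad C=C^*,$$

whose eigenvalues lie in $E$ whenever $|w|=1$. It has *exponent* $g>0$ if $\det\mathcal A(w)=0$ for some $w$ with $|w|=e^g$.

**Theorem 4.1** *Let $E$ have a symbol of order $p$ and exponent $g$, and let $n\ge32p^2s(q+1)$. There are a unit vector $b\in\mathbb R^n$ and a random symmetric matrix $A$, with all eigenvalues in $E$, such that every method in Table 1 satisfies*

$$\mathbb P\left(\|b-Ax\|\le e^{-(q+2)g-\lambda}\right)\le\frac{48p^2s(q+1)\,(1+(q+1)g)}{n\lambda},\qquad\lambda>0. \tag{11}$$

*Proof.* Multiplying $B$ by a phase, we may assume that $\mathcal A(1/r)$ is singular, where $r=e^{-g}$. Choose a unit vector $\ell$ with $\ell^*\mathcal A(1/r)=0$.

Put $m=\lfloor n/(2p)\rfloor$, take $U$ as in Section 3, and set

$$A=C\otimes I+B\otimes U+B^*\otimes U^*,\qquad b=\ell\otimes e_1 .$$

Diagonalizing $U$ shows that the spectrum of $A$ lies in $E$. If $2pm<n$, append a fixed diagonal block with entries in $E$, and extend $b$ by zero. These coordinates give no information and can only increase the residual, so we ignore them.

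The choice of $\ell$ gives the factorization

$$\ell^*\mathcal A(w)=(1-rw)\left(-r^{-1}\ell^*B+w^{-1}\ell^*B^*\right).$$

Consequently $(\ell^*\otimes I)(b-Ax)=e_1-(I-rU)y$, where

$$y=-r^{-1}(\ell^*B\otimes I)x+U^*(\ell^*B^*\otimes I)x .$$

A round of $s$ products with $A$ is simulated by $ps$ simultaneous products with each of $U$ and $U^*$. In one further round, submit $(\ell^*B\otimes I)x$ to $U$ and $(\ell^*B^*\otimes I)x$ to $U^*$. Then $U$ is known on $y$, so $\|b-Ax\|\ge\rho$.

Apply Theorem 3.1 with $k=q+1$ and $\sigma=ps$, and use $m\ge n/(4p)$. $\Box$

**Corollary 4.1** *If $E$ has a symbol of order $p$ and exponent $g$, then for all $n,s\ge1$ and $\varepsilon,\eta\in(0,1)$,*

$$Q+2\ \ge\ \min\left\{\frac{\eta n}{100p^2s},\ \frac{\ln(1/\varepsilon)-\eta}{(1+\eta)g}\right\}. \tag{12}$$

*Proof.* Suppose that $q+2$ is smaller than both terms, and put $\lambda=\eta(1+(q+1)g)$. Then Theorem 4.1 applies and $\varepsilon\le e^{-(q+2)g-\lambda}$. The right side of (11) is at most $0.48$. Hence on some admissible matrix the method succeeds with probability less than $1/2$. $\Box$

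**Theorem 4.2** *Let $\kappa>1$, and consider either of the cases*

$$\begin{aligned}E&=[-\kappa,-1]\cup[1,\kappa],& g&=\tfrac12\ln\frac{\kappa+1}{\kappa-1},\\ E&=[1,\kappa],& g&=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\end{aligned}$$

*For all $n,s\ge1$ and $\varepsilon,\eta\in(0,1)$,*

$$\min\left\{\frac{\eta n}{400s},\frac{\ln(1/\varepsilon)-\eta}{(1+\eta)g}\right\}-2\ \le\ Q\ \le\ \min\left\{\left\lceil\frac ns\right\rceil,\frac{\ln(2/\varepsilon)}g+1\right\}. \tag{13}$$

*In particular, $Q=(1+o(1))\ln(1/\varepsilon)/g$ whenever $\kappa\ge2$, $\varepsilon\to0$ and $\ln(1/\varepsilon)/g=o(n/s)$.*

*Proof.* Put $\alpha=(\kappa+1)/2$ and $\beta=(\kappa-1)/2$. In the first case take

$$\mathcal A(w)=\begin{pmatrix}0&\alpha w-\beta w^{-1}\\ \alpha w^{-1}-\beta w&0\end{pmatrix}.$$

For $|w|=1$ its eigenvalues are $\pm|\alpha w-\beta w^{-1}|\in E$. It is singular at $w=\sqrt{\alpha/\beta}=e^g$. In the second case take $\mathcal A(w)=\alpha-\beta(w+w^{-1})/2$, which vanishes at $w=e^g$. Corollary 4.1 gives the lower bound.

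For the upper bound, use the normalized Chebyshev polynomial of $[1,\kappa^2]$, evaluated at $\zeta^2$, in the first case, and that of $[1,\kappa]$ in the second. This gives $\pi$ of degree $k$ with $\pi(0)=1$ and $\max_E|\pi|\le2e^{-kg}$, where $k$ must be even in the first case.

Write $\pi(\zeta)=1-\zeta\psi(\zeta)$. The vector $x=\psi(A)b$ costs $k-1$ products, and $A(A^+b-x)=\pi(A)AA^+b$. Choose the least admissible $k\ge\ln(2/\varepsilon)/g$. Alternatively, read the whole matrix in $\lceil n/s\rceil$ rounds.

The last assertion follows by letting $\eta\to0$ slowly. $\Box$

**Remark 4.1** As $\kappa\to\infty$, we have $1/g\sim\kappa$ and $1/g\sim\sqrt\kappa/2$ in the two cases. For every $\varepsilon\le1/2$, the choice $\eta=1/4$ determines $Q+1$ up to an absolute factor. In particular, halving the residual of an indefinite system with $\kappa\ge n$ takes a number of products of order $n$.

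The first case of (13) also holds for nonsymmetric matrices with singular values in $[1,\kappa]$, when each product may use either $A$ or $A^T$. The symmetric matrices give the lower bound, and Chebyshev iteration for $AA^T$ gives the upper bound. This is the two-sided problem of [DEM26].

Symbols of order two also handle intervals of very different lengths, which arise in saddle point systems.

**Proposition 4.1** *Let $E=[-a_2,-a_1]\cup[c_1,c_2]$, with $0<2a_1\le a_2\le c_2$ and $0<2c_1\le c_2$. For $\varepsilon\le1/2$,*

$$Q+2\ge\min\left\{\frac n{1600s},\ \frac1{16}\sqrt{\frac{a_2c_2}{a_1c_1}}\,\ln\frac1\varepsilon\right\}.$$

*Proof.* Put $\chi=(2-w-w^{-1})/4$, $\mu=c_2/4$ and $\nu=\sqrt{a_2c_2}/4$. Take

$$\mathcal A(w)=\begin{pmatrix}c_1+\mu\chi&\nu(1-w)/2\\ \nu(1-w^{-1})/2&-a_1\end{pmatrix}.$$

For $|w|=1$ we have $0\le\chi\le1$, and $\mathcal A(w)+(a_1+a_2/4)I$ is positive semidefinite. Thus the smaller eigenvalue lies in $[-a_1-a_2/4,-a_1]$. From the trace, the larger one lies in $[c_1,c_1+c_2/4+a_2/4]$. Both belong to $E$.

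The determinant vanishes at $w=e^g$ when $(a_1\mu+\nu^2)\sinh^2(g/2)=a_1c_1$. Hence $g\le2\sqrt{a_1c_1}/\nu$. Apply (12) with $\eta=1/4$. $\Box$

### 4.1 Unions of intervals and the Moore-Penrose pseudoinverse

Let $E$ be a finite union of nondegenerate compact intervals, with $0\notin E$. Denote by $g_E(\zeta)$ the Green function of its complement with pole at infinity, and put $g_E=g_E(0)$. We use three classical facts.

**(a)** The endpoints of such a set can be moved by arbitrarily small amounts so that it becomes the spectrum of a periodic Jacobi operator. The Green function at a fixed exterior point depends continuously on the endpoints. See [Tot01] and [Sim11, Chapter 5].

**(b)** Consider a Jacobi operator of period $p\ge3$, with diagonal entries $\gamma_j$, off-diagonal entries $\delta_j>0$ and spectrum $E'$. Put $C=\operatorname{diag}(\gamma_j)$ and $B=\sum_j\delta_je_je_{j+1}^T$, with indices modulo $p$. Its discriminant $D$ satisfies

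$$\det(\zeta I-C-wB-w^{-1}B^T)=\delta_1\cdots\delta_p\left(D(\zeta)-w^p-w^{-p}\right).$$

Moreover, $E'=D^{-1}([-2,2])$, and $|D(\zeta)|=2\cosh(p\,g_{E'}(\zeta))$ for real $\zeta\notin E'$ [Sim11, Chapter 5].

**(c)** A function holomorphic on $\{\zeta:g_E(\zeta)<\gamma\}$ is approximated uniformly on $E$, by polynomials of degree $k$, with error at most $e^{-(\gamma-o(1))k}$. This is the Bernstein-Walsh theorem [Ran95, Section 6.3].

**Theorem 4.3** *For every $\delta\in(0,1)$ there are $K,\varepsilon_0>0$, depending only on $E$ and $\delta$, with the following property. If $\varepsilon\le\varepsilon_0$ and $n\ge Ks\ln(1/\varepsilon)$, then both $Q$ and $Q^+$ lie between*

$$(1-\delta)\frac{\ln(1/\varepsilon)}{g_E}\qquad\text{and}\qquad(1+\delta)\frac{\ln(1/\varepsilon)}{g_E}.$$

*The upper bound is attained by a deterministic Krylov method with one product per round, for consistent and inconsistent systems alike.*

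*Proof.* Put $\eta=\delta/4$. Shrink the intervals of $E$ slightly and apply (a). This gives the spectrum $E'\subset E$ of a periodic Jacobi operator with $g_{E'}\le(1+\eta)g_E$. We may take its period $p$ to be at least three. By (b), $C+wB+w^{-1}B^T$ is a symbol for $E$ with exponent $g_{E'}$.

With $K=100p^2/(\eta g_E)$, Corollary 4.1 gives the lower bound on $Q$ for small $\varepsilon$. Condition (3) implies (2) with $\varepsilon$ multiplied by $\max_E|\zeta|/\min_E|\zeta|$. So the same bound holds for $Q^+$, after decreasing $\varepsilon_0$.

For the upper bound, apply (c) to $\zeta^{-2}$. There are real polynomials $\psi_k$ of degree $k$ with

$$\max_E|1-\zeta^2\psi_k(\zeta)|\le e^{-(g_E-o(1))k}.$$

The vector $x=A\psi_k(A)b$ costs $k+1$ products and satisfies

$$A^+b-x=(I-A^2\psi_k(A))A^+b .$$

This gives both (2) and (3). $\Box$

**Remark 4.2** The vectors in our upper bounds are combinations of the Lanczos vectors generated from $b$. With the pivot rule of [Fas04, Theorem 5.4], these are the normalized residuals of algorithm FLR, including its dummy residuals, up to sign. Our results show that this information is asymptotically optimal. They do not assert that the FLR iterate itself is optimal.

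## 5 The Lanczos process and general filters

When the spectrum has no gap at the origin, one replaces $A^+$ by a filter $f(A)$. We now extend the argument of Section 3 from one resolvent to arbitrary polynomials.

In this section $s=1$, the matrix $U$ is Haar unitary of order $m=\lfloor n/2\rfloor$, and

$$A=(U+U^*)/2,\qquad b=e_1 .$$

For odd $n$ we append a zero coordinate. Let $\mathcal T_j$ be the Chebyshev polynomials of the first kind, and let $f=\sum_ja_j\mathcal T_j$ be real. The mean spectral measure of $U$ at $b$ is uniform on the circle. Hence truncation at degree $q$, which costs $q$ products, has mean square error $\frac12\sum_{j>q}a_j^2$.

**Theorem 5.1** *There is an absolute constant $K$ with the following property. Let $0<\eta\le1$, $1\le q\le L$ and $n\ge K\eta^{-2}L\ln(2L/\eta)$. If $f$ is a polynomial of degree at most $L$, every method with $q$ products satisfies*

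$$\mathbb E\|x-f(A)b\|^2\ \ge\ \frac1{81}\sum_{j\ge(1+3\eta)q}a_j^2 .$$

*Proof.* Replace each product with $A$ by one product with $U$ and one with $U^*$, so that $t\le2q$. We may assume that the sum on the right is positive.

*The conditional variance.* Put $c_j=a_j/2$ and $F(w)=\sum_{j\ge1}c_jw^j$. Then $f(A)=a_0I+F(U)+F(U^*)$. Define

$$\xi_i=P\sum_{l\ge0}c_{i+1+l}T^lb,\qquad i\ge0 .$$

Since $U-T=UP$, telescoping gives

$$F(U)b-F(T)b=\sum_iU^{i+1}\xi_i .$$

By Lemma 2.1 and $T\xi_i=0$, the conditional mean square of this vector is $\sum_i\|\xi_i\|^2$.

When $\tilde U$ is replaced by $z\tilde U$ with $|z|=1$, this vector contains only positive powers of $z$. The rest of $f(A)b-x$ contains only nonpositive powers. Therefore, at the end of the run,

$$\mathbb E\|x-f(A)b\|^2\ge\mathbb E\sum_i\|\xi_i\|^2. \tag{14}$$

*Moving weights.* Put $H=2\eta q$. After round $j$, define

$$\omega^{(j)}_i=\min\left\{\max\{i+1-(1+\eta)(q-j),\,0\},\ H\right\},\qquad\Phi_j=\sum_{i\ge0}\omega_i^{(j)}\|\xi_i\|^2 .$$

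We prove that

$$\mathbb E\ln\Phi_q\ge\ln\Phi_0-3. \tag{15}$$

This suffices. Initially $\xi_i=c_{i+1}b$, so $\Phi_0\ge H\sum_{j\ge(1+3\eta)q}c_j^2$. Also $\Phi_q\le H\sum_i\|\xi_i\|^2$ and $4e^3<81$. Thus (14), (15) and Jensen's inequality give the theorem.

*The product with $U$ in round $j$.* Write $\omega_i=\omega_i^{(j)}$ and $\bar\omega_i=\min\{\omega_i,1\}$. If the answer is already known, passing to the new weights can only increase the potential. Otherwise $T_+=T+uv^*$, with a fixed unit vector $v\in\mathcal X$ and $u$ uniform on the unit sphere of $\mathcal Y$. Put

$$y_i=v^*\xi_{i+1},\qquad \beta=\sum_i\omega_i|y_i|^2,\qquad\bar\beta=\sum_i\bar\omega_i|y_i|^2,\qquad\beta_0=\sum_i\omega^{(j-1)}_{i+1}|y_i|^2,$$

and let $\alpha=\sum_i\omega_i\|P_+\xi_i\|^2$.

The weights satisfy $\omega_0^{(j-1)}=0$ and $\omega^{(j-1)}_i\le\omega^{(j-1)}_{i+1}\le\omega_i$. They also satisfy $\omega_i-\eta\bar\omega_i\ge(1-\eta/H)\omega_{i+1}^{(j-1)}$, as one checks separately for $\omega_i<H$ and $\omega_i=H$. Hence

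$$\alpha+\beta_0\ge\Phi_{j-1},\qquad\beta\ge\beta_0,\qquad\beta-\eta\bar\beta\ge\left(1-\frac1{2q}\right)\beta_0 . \tag{16}$$

In the space of sequences with weights $\omega_i$, consider

$$h(z)_i=P_+\sum_lc_{i+1+l}(T+zuv^*)^lb .$$

The new potential is $\Phi_+=\|h(1)\|^2$, while $\|h(0)\|^2=\alpha$ and

$$h'(0)_i=P_+X_iu,\qquad X_i=\sum_{l\ge0}y_{i+l}T^lP_* .$$

If $\beta=0$, Lemma 2.3 and (16) show that the mean logarithm does not decrease. Assume $\beta>0$. From $X_i=y_iP_*+TX_{i+1}$ and $\omega_{-1}=0$ we obtain

$$\sum_i\omega_i\|PX_iu\|^2=\beta\|u\|^2-\sum_i(\omega_i-\omega_{i-1})\|TX_iu\|^2 . \tag{17}$$

Let $Mu$ be $\beta^{-1/2}$ times the component of $h'(0)$ orthogonal to $h(0)$. By (17), $M$ is a contraction. For $u\in\mathcal Y\cap\mathcal X_+$ we have $h'(0)_i=y_iu$. So $M$ is isometric on a subspace of codimension at most $t+2$ in $\mathcal Y$. Since $\omega_i-\omega_{i-1}\le\bar\omega_i$, (17) also gives

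$$\operatorname{def}M\le1+\frac1\beta\sum_i\left(\bar\omega_i\|TX_i\|_F^2+\omega_i\|v^*X_i\|^2\right). \tag{18}$$

Put $r=e^{-1/L}$. For a matrix function $\Psi(w)=\sum_l\Psi_lw^l$ holomorphic in the unit disc, and nonnegative nondecreasing weights $\pi_i$, we have

$$\sum_i\pi_i\Big\|\sum_ly_{i+l}\Psi_l\Big\|_F^2\le8r^2\max_{|w|=r}\|\Psi(w)\|_F^2\ \sum_i\pi_i|y_i|^2 . \tag{19}$$

Indeed, it is enough to consider the indicator of $\{i\ge i_0\}$ as weight. Apply Parseval's identity to the sequences $(r^{-i}y_i)_{i\ge i_0}$ and $(r^l\Psi_l)$. Then use $y_i=0$ for $i\ge L$, and $1\le r^{-2i}\le e^2r^2$ for $0\le i<L$.

Apply (19) to $\Psi=TGP_*$ and to $\Psi=v^*GP_*$. The latter has norm at most one, by Lemma 2.2. Then (18) becomes

$$\operatorname{def}M\le9+\Gamma\bar\beta/\beta,\qquad\Gamma=8r^2\max_{|w|=r}\tau(w).$$

We also have $\operatorname{def}M\le t+2$.

Lemmas 2.3 and 2.4, with the convexity of $\theta\mapsto\ln(\alpha+\beta e^\theta)$, give

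$$\mathbb E\ln\Phi_+\ge\ln\left(\alpha+\beta e^{-2\operatorname{def}M/m}\right)$$

conditionally on the past. Call the round *good* if $\Gamma\le\eta m/2$ at its start. In a good round,

$$\beta e^{-2\operatorname{def}M/m}\ge e^{-18/m}(\beta-\eta\bar\beta),$$

so by (16) the mean logarithm decreases by at most $1/q+18/m$. In any other round it decreases by at most $2(t+2)/m\le1$.

*The product with $U^*$.* The proof of (9), with the concavity of the logarithm applied to the weighted sum, gives a decrease of at most $2/m$. Since $m\ge20q$ for large $K$, (15) follows once each round is shown to be good with probability at least $1-1/L$.

*Good rounds.* Let $e^{i\theta_l}$ be the eigenvalues of $U$. Put

$$\mathcal P(\theta)=\frac{1-r^2}{|1-re^{i\theta}|^2},\qquad Z=\max_\theta\sum_l\mathcal P(\theta+\theta_l)-m,\qquad\delta=\frac\eta{64}.$$

Let $\bar Z$ be the conditional mean of $Z$ at the start of the round. Lemmas 2.1 and 2.2 give $\Gamma\le8(t+\bar Z)$. For large $K$ we have $t\le2\delta m$, so the round is good if $\bar Z\le2\delta m$.

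The kernel $\mathcal P$ has mean one, is at most $3L$, and satisfies $|(\ln\mathcal P)'|\le2L$. By Heine's identity, $\mathbb E\exp(\lambda\sum_l\mathcal P(\theta+\theta_l))$ is the Toeplitz determinant of order $m$ with symbol $e^{\lambda\mathcal P}$. By Hadamard's inequality, it is at most the $m$th power of the mean of that symbol. For $\lambda=\delta/(12L)$, this mean is at most $1+\lambda(1+\delta/4)$. Hence, for fixed $\theta$,

$$\mathbb P\Big(\sum_l\mathcal P(\theta+\theta_l)>m(1+\delta/2)\Big)\le e^{-m\delta^2/(48L)} .$$

Take a grid of at most $26L/\delta$ points, with spacing at most $\delta/(4L)$. Since $(1+\delta/2)e^{\delta/4}\le1+\delta$, we get

$$\mathbb P(Z>\delta m)\le(26L/\delta)\,e^{-m\delta^2/(48L)} .$$

Finally $Z\le3Lm$, and therefore

$$\mathbb P(\bar Z>2\delta m)\le\frac{\mathbb E\max\{Z-\delta m,0\}}{\delta m}\le78\,(L/\delta)^2e^{-m\delta^2/(48L)}\le\frac1L$$

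when $K$ is large enough. $\Box$

**Remark 5.1** For a continuous filter $f$ on $[-1,1]$, apply the theorem to its Chebyshev truncation of degree $L$. By the triangle inequality, the root mean square error is at least

$$\frac19\Big(\sum_{(1+3\eta)q\le j\le L}a_j^2\Big)^{1/2}-\Big(\frac12\sum_{j>L}a_j^2\Big)^{1/2}.$$

## 6 Conclusions and Perspectives

For the spectral classes of Theorems 4.2 and 4.3, randomization and simultaneous products cannot improve the leading term of the worst-case number of Krylov steps, as long as the total number of products is $o(n)$. The lower bounds already hold for nonsingular matrices. On a fixed union of intervals, the same exponent is attained for the Moore-Penrose solution of an inconsistent system.

Two questions remain open here. The constants in Theorem 4.2 and Proposition 4.1 are absolute, but the dimension constant in Theorem 4.3 depends on $E$ through the order of a symbol. We do not know whether it can be made independent of $E$, and our method does not cover finite spectral sets. Also, Theorem 5.1 is a mean square statement with a logarithmic factor in the dimension, which we have not shown to be necessary.
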